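# The Minimum Length of Codes with a Large Service Rate and its Gap to the Griesmer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage code for $k$ files has service rate $s$ if its unit-capacity servers can serve every demand of total rate $s$. The geometric approach to service rates shows that such a code has minimum distance at least $s$, so a linear one obeys the Griesmer bound. We determine how far this is from the truth for integer $s$. Over every field with at least three elements and for $s\ge k2^{k-1}$, the minimum number of servers is exactly $\lceil(2-2^{1-k})s\rceil$, even among nonlinear codes. For the binary field, let $t$ be the distance from $s$ to the nearest multiple of $2^{k-1}$. Every binary code, linear or not, needs $\Omega\big(\frac tk\log\frac{k2^k}{t}\big)$ servers beyond $(2-2^{1-k})s$, and linear codes attain this order when $t\ge2^{4\sqrt k}$. Hence, for large $k$ and most $s$, the shortest binary codes exceed the Griesmer bound by $\Theta(2^k\log k/k)$. The same results hold for PIR codes and, when $s\ge k2^k$, for batch codes.

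## I. Introduction

A distributed storage system must absorb demands that shift from one file to another. The service rate region of a code describes the demands that it can absorb [2]. A basic design problem is to find the fewest servers that store $k$ files and serve every demand of total rate $s$.

Kazemi, Kurz and Soljanin [1] approached service rates through finite geometry. Every recovery set of a file contains a point outside any hyperplane that misses the file. It follows that a code with service rate $s$ has minimum distance at least $s$. A binary linear code with service rate $s$ therefore has length at least
$$G(k,s)=\sum_{i=0}^{k-1}\lceil s/2^i\rceil,$$
the Griesmer bound [5]. This differs by less than $k$ from
$$L(k,s)=(2-2^{1-k})s .$$

For minimum distance, the Griesmer bound is attained whenever $s$ is large compared to $k$ [6], [7]. For service rates, copies of the simplex code attain it when $2^{k-1}$ divides $s$. On the other hand, the first order Reed-Muller codes of [1] also meet the Griesmer bound, yet they serve some files at only about two thirds of their distance. We ask whether a better choice of code can always avoid this loss. The answer turns out to depend on whether the field is binary.

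### A. Previous and Related Work

The problem of covering a demand region with few servers is posed in [2] and studied in [3], [4]. In [3], hyperplane bounds are derived for binary linear codes and the case $k=2$ is solved.

Its integral versions concern private information retrieval (PIR) codes [8] and batch codes [9]. A binary linear $s$-PIR code has length at least $L(k,s)$, with equality possible exactly when $2^{k-1}$ divides $s$ [8]. Bounds of this shape also occur for PIR array codes [10], and the Griesmer bound for PIR codes is discussed in [11].

The closest work to ours is that of Kurz and Yaakobi [12]. They determine the minimum length of binary linear PIR codes for $k\le5$, find cases where it exceeds the minimum distance bound, and construct codes by deleting lines from the simplex code. The general improvement of the distance bound that they record comes from [13] and is effective for small $s$. For large $s$ and general $k$, we know of no earlier bound that improves substantially on $G(k,s)$. The field size has been studied for functional codes [14], which must serve every linear combination of the files.

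Our proofs use several known ideas. Hypercube isoperimetry was applied to linear two-query locally decodable codes in [15]. We need the finer theorem of Kahn, Kalai and Linial [16], in Talagrand's form [17], and the tribes of Ben-Or and Linial [18]. We also use an entropy inequality of Sun and Jafar [19, Lemma 1] and a three-server PIR scheme [20].

### B. Main Contributions

We call $n-L(k,s)$ the *excess* of a code of length $n$ with service rate $s$. Let $t$ be the distance from the integer $s$ to the nearest multiple of $2^{k-1}$.

1. **Binary codes (Theorem 1).** Every binary code has excess $\Omega\big(\frac tk\log\frac{k2^k}{t}\big)$, and this order is optimal for $t\ge2^{4\sqrt k}$. Thus the Griesmer bound can be attained in only $O(k)$ of the $2^{k-1}$ residue classes of $s$. For large $k$ and most classes it is missed by $\Theta(2^k\log k/k)$, however large $s$ is.
2. **The leading constant (Theorem 2).** For binary linear codes with $s\ge k^42^k$ and $2^{\omega(\sqrt k)}\le t\le 2^k/k^{\omega(1)}$, we find the minimum excess up to a factor $1+o(1)$.
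3. **Nonbinary codes (Theorem 3).** Over $\mathbb F_q$ with $q\ge3$, the minimum length is exactly $\lceil L(k,s)\rceil$ for $s\ge k2^{k-1}$. The same formula holds for batch codes when $s\ge k2^k$.

For binary codes we do not determine the leading constant when $t$ is of order $2^k$, nor the order of the excess for all $t<2^{4\sqrt k}$. *Lemmas and the corollary are proved in the Appendix.*

## II. Problem Statement

### A. Notation

Vectors are written in bold, $\mathbf e_i$ is the $i$th unit vector, and $[k]=\{1,\dots,k\}$. We write $\log$ for the binary logarithm. Throughout, $k\ge2$ and $s\ge1$ are integers, and
$$\sigma=2^{1-k}s,\qquad r=s\bmod 2^{k-1},\qquad t=\min\{r,\,2^{k-1}-r\}.$$
Thus $L(k,s)=2s-\sigma$ and $t\le2^{k-2}$. We put
$$\Phi(x)=\frac xk\log\frac{k2^k}{x}\quad(x>0),\qquad \Phi(0)=0 .$$

### B. Service Rate of Codes

A *code* over an alphabet $\Sigma$ is any map from the files $\mathbf f=(f_1,\dots,f_k)\in\Sigma^k$ to the server contents $(X_1,\dots,X_n)\in\Sigma^n$. A set $R\subseteq[n]$ is a *recovery set* for $f_i$ if $f_i$ is a function of $(X_v)_{v\in R}$. It suffices to consider minimal recovery sets. We discard servers with constant content.

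The code has *service rate $s$* if, for each $i$, a total rate $s$ can be divided among the recovery sets of $f_i$ so that every server carries a load of at most one. By convexity, this says that the service rate region contains $\{\boldsymbol\lambda\ge\mathbf 0:\sum_i\lambda_i\le s\}$.

The code is an *$s$-PIR code* if each file has $s$ disjoint recovery sets. It is an *$s$-batch code* if every multiset of $s$ requests can be served by disjoint recovery sets.

Let $n_q(k,s)$ be the minimum length of any code with service rate $s$ over an alphabet of size $q$. Let $P_q(k,s)$ and $B_q(k,s)$ be the minimum lengths of linear $s$-PIR and $s$-batch codes over $\mathbb F_q$. Then
$$n_q(k,s)\le P_q(k,s)\le B_q(k,s).$$

### C. Geometric View on the Hypercube

We identify a linear code with its multiset of generator columns. Two columns that differ by a nonzero multiple of $\mathbf e_i$ recover $f_i$. If one of them is $\mathbf 0$, the other recovers $f_i$ alone.

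The binary simplex code is $\mathbb F_2^k\setminus\{\mathbf 0\}$. The $2^{k-1}$ edges $\{\mathbf x,\mathbf x+\mathbf e_i\}$ in direction $i$ give disjoint recovery sets for $f_i$. Adding a simplex code to a code therefore raises $s$ by $2^{k-1}$ and leaves the excess unchanged.

**Proposition 1** ([21]). *The binary simplex code serves every multiset of $2^{k-1}$ requests with disjoint recovery sets of size at most two.*

For $\mu:\mathbb F_2^k\to\mathbb Z$, let $\nabla_i\mu$ be the sum of $|\mu(\mathbf x)-\mu(\mathbf x+\mathbf e_i)|$ over the edges in direction $i$. For a set $A$ we write $\nabla_iA$ for the value at its indicator function. Exactly $(|A|-\nabla_iA)/2$ edges in direction $i$ lie inside $A$. If $\mu\ge0$ has level sets $A_l=\{\mathbf x:\mu(\mathbf x)\ge l\}$, then
$$\sum_{\mathbf x}\mu(\mathbf x)=\sum_{l\ge1}|A_l|,\qquad \nabla_i\mu=\sum_{l\ge1}\nabla_iA_l. \tag{1}$$

**Proposition 2.** *Let $A\subseteq\mathbb F_2^k$ have density $\alpha$. Put $I_i=\nabla_iA/2^{k-1}$ and $a=\min\{|A|,2^k-|A|\}$.*

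*(a) (Talagrand [17]) For an absolute constant $K$, we have $\alpha(1-\alpha)\le K\sum_i I_i/\ln(e/I_i)$.*

*(b) (Harper [22]) We have $\sum_i\nabla_iA\ge a\log(2^k/a)$.*

Terms with $I_i=0$ or $a=0$ are read as zero.

## III. Geometric View on Codes with Small Excess

We first note that the excess is never negative, whatever the alphabet.

**Lemma 1.** *Every code with service rate $s$, over any alphabet with at least two symbols, has $n\ge L(k,s)$.*

Next we attach multisets of points to an arbitrary binary code. Call two Boolean functions of $\mathbf f$ equivalent if they differ by an affine function. Choose a representative $g$ of each class, with $g=0$ for the affine functions. Let $\mu_g(\mathbf x)$ be the number of servers that store $g+\mathbf x\cdot\mathbf f$ or its complement. For a linear code only $\mu_0$ is nonzero, and it is the multiset of columns.

Let $u_i$ be the sum of $|\mu_g(\mathbf x)-\mu_g(\mathbf x+\mathbf e_i)|$ over all $g$ and all edges in direction $i$, omitting the edge $\{\mathbf 0,\mathbf e_i\}$ of $\mu_0$. The next lemma says that a small excess forces near invariance under every unit translation.

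**Lemma 2.** *If a binary code has service rate $s$ and excess $E$, then for all $i\in[k]$,*
$$|\mu_0(\mathbf e_i)-\sigma|\le E\qquad\text{and}\qquad u_i\le 6E .$$

An invariant multiset has size divisible by $2^k$. The following lemma quantifies how far from invariant a multiset of any other size must be.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\nu_1,\dots,\nu_m:\mathbb F_2^k\to\mathbb Z_{\ge0}$ have a total sum at distance at least $x\ge1$ from every multiple of $2^k$. Then $\sum_j\nabla_i\nu_j\ge c_0\Phi(x)$ for some $i$.*

The remaining lemmas supply the constructions. The first shows that Lemma 3 is tight.

**Lemma 4.** *Let $k\ge44$ and $1\le T\le\frac34 2^k$. There is a set $A\subseteq\mathbb F_2^k\setminus\{\mathbf 0\}$ with $T\le|A|\le T+8\Phi(T)$ and $\nabla_iA\le8\Phi(T)$ for all $i$.*

**Lemma 5** (cf. [20]). *Let $b\ge1$ and $h=\lceil\sqrt{2b}\rceil+1$. There is a binary linear code for $b$ files with three classes of $4^h$ columns each, such that for every $i\in[b]$ the columns split into $4^h$ triples with sum $\mathbf e_i$. Each triple contains one column from each class.*

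**Lemma 6.** *Let $s=s'+j2^{k-1}\ge ks'$ with an integer $j\ge0$. A binary linear $s'$-PIR code together with $j$ simplex codes is an $s$-batch code with the same excess.*

## IV. Minimum Length of Binary Codes

### A. The Order of the Excess

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and $s\ge1$,*
$$c\,\Phi(t)\;\le\; n_2(k,s)-L(k,s)\;\le\; P_2(k,s)-L(k,s)\;\le\; 96\,\Phi(t)+2^{3\sqrt k+6}.$$
*If $s\ge k2^{k-1}$, the upper bound also holds for $B_2(k,s)$. In particular, the minimum excess is $\Theta(\Phi(t))$ whenever $t\ge2^{4\sqrt k}$.*

*Proof:* If $t=0$, Lemma 1, Proposition 1 and copies of the simplex code give the result. Let $t\ge1$.

*Converse:* Take a binary code with service rate $s$ and excess $E$. Since $\Phi(t)\le2t$, we may assume $E<t/2$.

Redefine $\mu_0(\mathbf 0)$, which was zero, to be $\mu_0(\mathbf e_1)$. By Lemma 2, the edge $\{\mathbf 0,\mathbf e_i\}$ now contributes at most $2E$ to $\nabla_i\mu_0$. Hence
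$$\sum_g\nabla_i\mu_g\le8E\qquad\text{for all } i .$$
The functions $\mu_g$ have total sum
$$n+\mu_0(\mathbf e_1)=2s+E+\big(\mu_0(\mathbf e_1)-\sigma\big)\in[2s,\,2s+2E].$$
The number $2s$ is at distance $2t$ from the nearest multiple of $2^k$. So the total sum is at distance at least $2t-2E>t$ from all such multiples. Lemma 3 gives $8E\ge c_0\Phi(t)$.

*Achievability:* It suffices to construct an $r$-PIR code with the stated excess. Adding simplex codes then gives an $s$-PIR code, which is an $s$-batch code for $s\ge k2^{k-1}$ by Lemma 6. Write $\Phi=\Phi(t)$.

Suppose first that $48\Phi\le t$. Then $\log(4k)\le k/48$, so $k\ge44$ and Lemma 4 applies.

- If $r=t$, take $T=2t+24\Phi\le3t$, so that $\Phi(T)\le3\Phi$. The set $A$ contains at least $(T-24\Phi)/2=t$ edges in each direction, so it is a $t$-PIR code. Its length is at most $2t+48\Phi$, and its excess is at most $48\Phi+2^{1-k}t\le49\Phi$.
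- If $r=2^{k-1}-t$, take $T=2t-48\Phi\in[t,2t]$, so that $\Phi(T)\le2\Phi$. The complement of $A$ contains at least $(2^k-T-32\Phi)/2\ge r$ edges in each direction. Deleting $\mathbf 0$ leaves an $r$-PIR code of length at most $2^k-1-T$. Its excess is at most $2t-T=48\Phi$.

Now suppose that $t<48\Phi$.

- If $r=2^{k-1}-t$, the simplex code itself has excess at most $2t\le96\Phi$.
- If $r=t$, take $\lceil t/4^h\rceil$ copies of the code of Lemma 5 with $b=k$. The length is at most $3t+3\cdot4^h$, so the excess is at most $2t+3\cdot4^h\le96\Phi+2^{3\sqrt k+6}$.

Finally, if $t\ge2^{4\sqrt k}$, then $2^{3\sqrt k+6}=O(t/k)=O(\Phi)$. ∎

Some additive term is necessary in the upper bound. For $r=1$ we have $G(k,s)-L(k,s)\ge k-2$, while $\Phi(1)\le2$.

**Corollary 1.** *(a) There is an absolute constant $C$ such that a binary code with service rate $s$ and length at most $G(k,s)$ exists only if $t<Ck$.*

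*(b) Fix $\varepsilon>0$. For all sufficiently large $k$ and all $s$ with $t\ge\varepsilon2^k$, both $n_2(k,s)$ and $P_2(k,s)$ equal*
$$G(k,s)+\Theta_\varepsilon\!\left(\frac{2^k\log k}{k}\right).$$
*The same holds for $B_2(k,s)$ if $s\ge k2^{k-1}$.*

The condition in (b) holds for all but about a $4\varepsilon$ fraction of the residue classes of $s$.

### B. The Leading Constant for Linear Codes

When $t$ is well below $2^k$, the constant in Theorem 1 can be found exactly. It reflects the rate of one third per server at which triples of points serve a file.

**Theorem 2.** *Let $k\to\infty$ and $s=z2^{k-1}\pm t\ge k^42^k$, where $z$ is an integer. Put $w=k-\log t$, and assume that $w/\log k\to\infty$ and $(k-w)/\sqrt k\to\infty$. Then the minimum length of a binary linear code with service rate $s$ is*
$$L(k,s)+(1+o(1))\,\frac{2w}{3k\mp w}\;t .$$
*The same formula holds for $P_2(k,s)$ and $B_2(k,s)$.*

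*Proof:* *Converse:* We may assume $E\le2t$. Let $\mu=\mu_0$, redefine $\mu(\mathbf 0)=z$, and put $\chi=\mu-z$. By Lemma 2,
$$\nabla_i\mu=u_i+|\chi(\mathbf e_i)|\le7E+\tfrac12\le15t .$$

Let $a_l=\min\{|A_l|,2^k-|A_l|\}$ for the level sets $A_l$ of $\mu$. Then $\sum_la_l$ is the $\ell_1$-distance from $\mu$ to an integer median of $\mu$. By (1) and Proposition 2(b), this distance is at most $15kt=o(2^k)$. Since $\mu$ sums to $n+z=z2^k+O(t)$, the median is $z$.

Thus $\sum_la_l=\|\chi\|_1$ and every $a_l\le15kt$. A second use of Proposition 2(b) gives
$$\sum_i\nabla_i\mu\ge\big(w-\log(15k)\big)\|\chi\|_1=(1-o(1))\,w\,\|\chi\|_1. \tag{2}$$

For the file $f_i$, singletons carry a rate $a\le\mu(\mathbf e_i)$, and pairs carry a rate $p\le(n-\mu(\mathbf e_i)-u_i)/2$. Every other recovery set uses at least three servers, so $3s\le n+2a+p$. This gives
$$2s\le n+\mu(\mathbf e_i)-u_i/3 .$$
Put $D=n+z-2s$. Then $\nabla_i\mu\le3D+4|\chi(\mathbf e_i)|$. Summing over $i$ and using (2) with $w\to\infty$, we obtain
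$$3kD\ge\sum_i\nabla_i\mu-4\|\chi\|_1\ge(1-o(1))\,w\,\|\chi\|_1 .$$

The function $\chi$ sums to $D\pm2t$, so $\|\chi\|_1\ge2t\pm D$. Therefore $D\ge(1-o(1))\,2wt/(3k\mp w)$. Since $E=D\pm2^{1-k}t$, the converse follows.

*Achievability:* We choose below an integer $b=(1+o(1))w$ such that $m=k-b$ is even and positive. Let $S_1,\dots,S_k$ be the cyclic intervals of length $b$ in $[k]$, so each file lies in exactly $b$ of them. Let $V_j$ be the span of the $\mathbf e_i$ with $i\notin S_j$. Identifying $V_j$ with $\mathbb F_4^{m/2}$ gives an invertible linear map $\psi$ of order three with $\mathbf v+\psi\mathbf v+\psi^2\mathbf v=\mathbf 0$ for all $\mathbf v\in V_j$.

*Plus sign.* Take $b=w+4\sqrt w+2\log k+O(1)$. For each $j$, apply Lemma 5 to the files in $S_j$, and replace every column $\mathbf g$ by the coset $\mathbf g+V_j$. This gives $N=3\cdot4^h2^m$ columns, and $N\le t/k^2$ for large $k$.

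For $i\notin S_j$, these columns split into $N/2$ pairs that recover $f_i$. For $i\in S_j$, they split into the $N/3$ triples
$$\{\mathbf g_1+\mathbf v,\ \mathbf g_2+\psi\mathbf v,\ \mathbf g_3+\psi^2\mathbf v\},$$
where $(\mathbf g_1,\mathbf g_2,\mathbf g_3)$ runs over the triples of Lemma 5 and $\mathbf v$ runs over $V_j$.

The $k$ codes together have length $kN$ and give each file $N(3k-b)/6$ disjoint recovery sets. Repeating them $\lceil 6t/(N(3k-b))\rceil$ times yields a $t$-PIR code with excess at most
$$\frac{6kt}{3k-b}+kN-(2-2^{1-k})t=\frac{2b}{3k-b}\,t+O(t/k).$$

*Minus sign.* Take $b=w+2\log k+O(1)$ with $2^m\le t/k^2$, and consider the codes $\mathbb F_2^k\setminus V_j$. For $i\notin S_j$, this code has $2^{k-1}-2^{m-1}$ disjoint recovery sets for $f_i$.

For $i\in S_j$, it contains $2^{k-1}-2^m$ edges in direction $i$ and the coset $\mathbf e_i+V_j$. This coset is a first order Reed-Muller code. It splits into $\{\mathbf e_i\}$ and $(2^m-1)/3$ triples $\mathbf e_i+\{\mathbf v,\psi\mathbf v,\psi^2\mathbf v\}$, each with sum $\mathbf e_i$; compare [1] and [12, Proposition 7].

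Relative to $k$ simplex codes, each file thus loses at most $2^m(m/2+2b/3)=2^m(3k+b)/6$ recovery sets. Repeat the $k$ codes $\rho=\lfloor 6t/(2^m(3k+b))\rfloor=O(k)$ times. The result is an $s'$-PIR code with $s'=\rho k2^{k-1}-t$ and excess at most
$$2t-\rho k(2^m-1)\le\frac{2b}{3k+b}\,t+O(t/k).$$

In both cases we have built an $s'$-PIR code with $s'\equiv s\pmod{2^{k-1}}$ and $s'=O(k^22^k)$, where $s'=t$ for the plus sign. Lemma 6 turns it into an $s$-batch code with the same excess. ∎

## V. Minimum Length of Nonbinary Codes

Lemma 2 rests on the fact that a binary affine line has only two points, which must be used equally often. A third point removes this constraint, and with it the entire loss.

**Theorem 3.** *Let $q\ge3$ be a prime power. For all $s\ge k2^{k-1}$,*
$$n_q(k,s)=P_q(k,s)=\lceil(2-2^{1-k})s\rceil=2s-\lfloor s/2^{k-1}\rfloor .$$
*For $s\ge k2^k$, this is also the value of $B_q(k,s)$.*

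*Proof:* *Converse:* This is Lemma 1, since the length is an integer.

*Achievability:* Write $s=\ell2^{k-1}+r$, so that $\ell\ge k$. Fix $\theta\in\mathbb F_q\setminus\{0,1\}$. Let $Q_0=\{0,1\}^k\subseteq\mathbb F_q^k$, and let $Q_j$ be obtained from $Q_0$ by multiplying the $j$th coordinate by $\theta$.

Let $U$ consist of the $r$ largest elements of $Q_0$, read as binary numbers. Then $\mathbf 0\notin U$, and changing a zero to a one in an element of $U$ gives an element of $U$.

Consider the multiset formed by $Q_1,\dots,Q_k$, by $\ell-k$ copies of $Q_0$, and by two copies of $U$. It has $\ell2^k+2r=2s$ elements, exactly $\ell$ of which are $\mathbf 0$.

Fix $i$. We split the multiset into $s$ pairs whose differences are nonzero multiples of $\mathbf e_i$. Every cube other than $Q_i$ splits along its own edges in direction $i$. The remaining elements lie on the lines $\mathbf x+\mathbb F_q\mathbf e_i$ with $\mathbf x\in Q_0$ and $x_i=0$. On such a line, $Q_i$ supplies $\mathbf x$ and $\mathbf x+\theta\mathbf e_i$.

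- If both or neither of $\mathbf x$ and $\mathbf x+\mathbf e_i$ lie in $U$, pair $\mathbf x$ with $\mathbf x+\theta\mathbf e_i$, and pair the points of each copy of $U$ with each other.
- Otherwise only $\mathbf x+\mathbf e_i$ lies in $U$. Pair one of its two copies with $\mathbf x$ and the other with $\mathbf x+\theta\mathbf e_i$.

Deleting the $\ell$ zero columns leaves an $s$-PIR code of length $2s-\ell$.

Now let $s\ge k2^k$, and take any $s$ requests. Some file $f_i$ is requested at least $2^k>2^{k-1}+r$ times. By the pairing above, $Q_i$ and the two copies of $U$ serve $2^{k-1}+r$ of these requests.

Divide the other requests equally among the other $\ell-1$ cubes. Each recovery set in Proposition 1 is a unit vector or an edge of the cube. These remain recovery sets in every $Q_j$, so each cube serves its $2^{k-1}$ requests. ∎

**Example 1.** Let $k=3$, $s=13$ and $q=3$. Take the nonzero points of the three cubes
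$$\{0,2\}\times\{0,1\}\times\{0,1\},\qquad \{0,1\}\times\{0,2\}\times\{0,1\},\qquad \{0,1\}\times\{0,1\}\times\{0,2\},$$
together with two copies of $(1,1,1)$. This is a $13$-PIR code of the optimal length $23$. A binary linear code needs at least $G(3,13)=24$ servers.

By Corollary 1 and Theorem 3, for large $k$ and most $s\ge k2^{k-1}$, passing from $\mathbb F_2$ to any larger field saves $\Theta(2^k\log k/k)$ servers. For $\mathbb F_4$ this only requires cutting each file into two halves and storing XORs of halves.

## Appendix: Proofs of Lemmas and Corollaries

*Proof of Lemma 1:* For each file, fix an allocation of total rate $s$. Let $y_i$ be the rate that the allocation for $f_i$ assigns to sets of size at least three. Renumber the files so that $y_1$ is largest.

Let $\mathbf f$ be uniform, and measure entropy in base $|\Sigma|$. Put $h_v(0)=1$ and $h_v(i)=H(X_v\mid f_1,\dots,f_i)$ for $i\in[k]$. This sequence is nonincreasing and ends with $h_v(k)=0$. Define
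$$\gamma_i(v)=2h_v(i-1)-h_v(i)\ge h_v(i-1).$$
The sum $\sum_{i=1}^k2^{-i}\gamma_i(v)$ telescopes to $1$.

If $R$ recovers $f_i$, then, as in [19, Lemma 1],
$$\sum_{v\in R}h_v(i-1)\ge H(X_R\mid f_1,\dots,f_{i-1})=1+H(X_R\mid f_1,\dots,f_i)\ge1+\max_{v\in R}h_v(i).$$
Hence $\sum_{v\in R}\gamma_i(v)$ is always at least $1$, and it is at least $2$ when $|R|\le2$. For $i=1$ it is at least $|R|$.

Every server has load at most one. So $\sum_v\gamma_1(v)\ge2s+y_1$, and $\sum_v\gamma_i(v)\ge2s-y_1$ for $i\ge2$. Therefore
$$n=\sum_i2^{-i}\sum_v\gamma_i(v)\ge(2-2^{1-k})s+y_1\Big(\frac12-\sum_{i=2}^k2^{-i}\Big)\ge L(k,s).\qquad∎$$

*Proof of Lemma 2:* If two file vectors differ in $f_j$, the servers on which their encodings differ meet every recovery set of $f_j$. So the code has minimum distance at least $s$, as in [1].

Fix $i$. Choose $\mathbf f$ and $\mathbf f'$ uniformly at random, subject to $f_i=f_i'$. They are distinct with probability $1-2^{1-k}$. Server $v$ distinguishes them with probability $(1-\beta_v)/2$, where
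$$\beta_v=\frac12\sum_{e\in\{0,1\}}\mathbb E\big[(-1)^{X_v}\mid f_i=e\big]^2 .$$
Thus $\sum_v(1-\beta_v)/2\ge(1-2^{1-k})s$. Since $n=2s-\sigma+E$, this reads
$$\sum_v\beta_v\le\sigma+E. \tag{3}$$

A server that stores $f_i$ or its complement has $\beta_v=1$. A minimal recovery pair $\{v,v'\}$ decodes by a Boolean function that depends on both arguments. Up to complements, there are two possibilities.

- *XOR type.* Here $X_v+X_{v'}$ equals $f_i$ or its complement. The two servers lie at opposite ends of an edge in direction $i$ of some $\mu_g$.
- *AND type.* Here one value of $f_i$ fixes both $X_v$ and $X_{v'}$, so $\beta_v,\beta_{v'}\ge1/2$.

Take an allocation of rate $s$ for $f_i$. Let $a$, $p$, $p'$ and $y$ be the rates on singletons, XOR pairs, AND pairs and larger sets. The loads are at most one, so (3) gives
$$a+p'\le\sigma+E. \tag{4}$$
Also $a+2p+2p'+3y\le n$ and $a+p+p'+y=s$. Hence
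$$y\le E-\sigma+a. \tag{5}$$

By (5) and (3), $\sigma-E\le a\le\mu_0(\mathbf e_i)\le\sigma+E$. This is the first claim. Adding (4) and (5) gives $p'+y\le2E$.

Consider an edge counted in $u_i$. Singletons use none of its servers, and XOR pairs put equal loads on its two ends. At least $|\mu_g(\mathbf x)-\mu_g(\mathbf x+\mathbf e_i)|$ units of its capacity are therefore used by neither. Summing over these edges,
$$u_i\le n-a-2p=(E-\sigma+a)+2(p'+y)\le6E.\qquad∎$$

*Proof of Lemma 3:* Let $A$ range over all level sets of all the $\nu_j$, and let $\alpha_A$ be the density of $A$. Put $\tau=x/2^k$ and $y=k/\tau$, so that $\Phi(x)=2^k(\log y)/y$.

By (1), the sum $\sum_A\alpha_A$ is at distance at least $\tau$ from the integers. Hence
$$\sum_A\alpha_A(1-\alpha_A)\ge\frac12\sum_A\min\{\alpha_A,1-\alpha_A\}\ge\frac\tau2 .$$

Let $I=2^{1-k}\max_i\sum_A\nabla_iA$. If $I\ge y^{-1/2}$, then $I\ge(\ln y)/y$. Otherwise, every quantity $I_i$ of every level set is below $y^{-1/2}$. Summing Proposition 2(a) over the level sets then gives
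$$\frac\tau2\le\frac{2KkI}{\ln y},\qquad\text{that is,}\qquad I\ge\frac{\ln y}{4Ky}.$$
In both cases $2^{k-1}I\ge c_0\Phi(x)$ for an absolute $c_0>0$, and (1) completes the proof. ∎

*Proof of Lemma 4:* Put $\alpha=T/2^k$, $y=k/\alpha$ and $b=\lfloor\log(y/(4\log y))\rfloor$. Since $44\le y\le k2^k$, we have $1\le b\le k$. Moreover $b\le\log y$ and
$$\frac{4\log y}{y}\le2^{-b}\le\frac{8\log y}{y}.$$
In particular, $2^{k-b}\le8\Phi(T)$.

Choose $\lfloor k/b\rfloor\ge k/(2\log y)$ disjoint blocks of $b$ coordinates. Each block defines the subcube of vectors that equal one on the whole block. The union of these subcubes has density at least
$$1-\exp\big(-\lfloor k/b\rfloor2^{-b}\big)\ge1-e^{-2\alpha}\ge\alpha,$$
where the last step uses $\alpha\le3/4$.

Add the subcubes one at a time until their union $A$ has at least $T$ elements. Then $|A|\le T+2^{k-b}$ and $\mathbf 0\notin A$. An edge in direction $i$ can leave $A$ only from the subcube whose block contains $i$. Hence $\nabla_iA\le2^{k-b}$. ∎

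*Proof of Lemma 5:* Since $\binom h2\ge b$, we can index the files by pairs $j<j'$ in $[h]$, setting unused files to zero. For $\mathbf y,\mathbf z\in\mathbb F_2^h$, put
$$F(\mathbf y,\mathbf z)=\sum_{j<j'}f_{jj'}\,y_jz_{j'} .$$
Each class has one server for every pair $(\mathbf y,\mathbf z)$. It stores $F(\mathbf y,\mathbf y)+F(\mathbf y,\mathbf z)+F(\mathbf z,\mathbf y)$.

To recover $f_{jj'}$, let $\mathbf x_1+\mathbf x_2+\mathbf x_3=\mathbf e_j+\mathbf e_{j'}$. Read the servers $(\mathbf x_1,\mathbf x_2)$, $(\mathbf x_2,\mathbf x_3)$ and $(\mathbf x_3,\mathbf x_1)$ of the first, second and third class. By bilinearity, their sum is
$$F(\mathbf e_j+\mathbf e_{j'},\,\mathbf e_j+\mathbf e_{j'})=f_{jj'} .$$
Any two of the $\mathbf x_l$ determine the third, so the $4^h$ triples are disjoint. ∎

*Proof of Lemma 6:* Among any $s$ requests, some file occurs at least $s/k\ge s'$ times. Serve $s'$ of these with the PIR code. Divide the remaining requests equally among the $j$ simplex codes and apply Proposition 1. The length and $L$ both increase by $j(2^k-1)$. ∎

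*Proof of Corollary 1:* We have $0\le G(k,s)-L(k,s)<k$.

For (a), Theorem 1 shows that such a code requires $c\Phi(t)<k$. If $t\le2^{k/2}$, then $\Phi(t)\ge t/2$, so $t<2k/c$. If $t>2^{k/2}$, then $\Phi(t)\ge t/k$, so $2^{k/2}<t<k^2/c$. This bounds $k$, and hence $t$, by an absolute constant.

For (b), the range $\varepsilon2^k\le t\le2^{k-2}$ gives $\Phi(t)=\Theta_\varepsilon(2^k\log k/k)$. For large $k$ this dominates both $k$ and $2^{3\sqrt k+6}$, so the claim follows from Theorem 1. ∎
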